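# A phase transition in learning discrete latent trees from fewer samples than states

Claude

*Autonomous unpublished manuscript*

We ask when additional observed variables can make up for a large number of observed states in a latent tree model. Take a complete $b$-ary tree with two-state latent variables, edge correlations at least $\theta$, and $n$ leaves with up to $d$ states each. When $n$ is a power of $d$, we show that the structure can be learned from $d^{1-c}$ samples, for some $c>0$, if and only if $b\theta^4>1$. The critical information distance is thus half the Kesten–Stigum length.

We determine the minimax sample size up to logarithmic factors throughout the Kesten–Stigum regime. Above the new threshold, its exponents vary continuously with $\theta$. A spectral algorithm attains it in polynomial time when $n$ is a small power of $d$. A lower bound for arbitrary trees is also given.

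**AMS 2000 subject classifications:** Primary 62H05; secondary 62C20.

**Keywords and phrases:** Information distance, Large alphabets, Latent variables, Phase transition, Structural learning.

## 1. INTRODUCTION

Wang, Guo, Hao and Zhang [14] study latent trees whose observed variables may have more states than the latent ones, with special attention to two-state latent variables. Their sufficient sample size for structure recovery grows at least like $d^4$, where $d$ is the largest number of observed states. In their simulations, extra leaves help parameter estimation but hinder structural learning. This suggests a question. Can a deeper tree, with more leaves to place, need fewer samples than a shallow one, and even so few that most states are never seen?

Two lines of earlier work bear on the question. The first estimates distances or resolves quartets from tables of pairs of variables [2, 4, 14]. Huang et al. [7] show that order $d$ samples suffice for certain low-rank tables and for two-state hidden Markov models. They also show that order $d$ samples are needed even to detect dependence there. The second line keeps the alphabet fixed and lets the depth grow. Mossel [9] and Mossel, Roch and Sly [10] learn balanced trees from polylogarithmically many samples under the Kesten–Stigum condition $b\theta^2>1$.

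We show that large alphabets produce a second transition, at $b\theta^4=1$. Below it, order $d$ samples remain necessary. Above it, the whole tree can be recovered at sample sizes where, in the worst case, no quartet can be resolved from its own four variables. We have not found this threshold or the resulting exponents in the literature.

Section 2 fixes the model. Section 3 gives the minimax sample size and the algorithms, and Section 4 gives the lower bounds. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. PRELIMINARIES

Except in Section 4.1, $T$ is a complete $b$-ary tree of depth $H\ge2$. Its $n=b^H$ leaves carry the observed variables $X_v$, $v\in V$, in an unknown order. Leaves have height $0$. For a node $u$, let $u^+$ be its parent and $V_u$ the set of leaves below it. The joint distribution is Markov on $T$.

Every latent variable has two states. Let $\sigma_u$ be the latent variable at $u$, scaled to mean zero and variance one, with signs chosen to make all edge correlations positive. For a leaf $v$, put $\sigma_v=\sigma_{v^+}$.

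The correlation $\rho_{uw}=E\sigma_u\sigma_w$ is multiplicative along paths. For latent $u,w$, the information distance of [4, 14] equals $-\log\rho_{uw}$. Every function of $\sigma_u$ is affine. Hence, if $F$ and $G$ are conditionally independent given $\sigma_u$,

$$\operatorname{Cov}(F,G)=\operatorname{Cov}(F,\sigma_u)\operatorname{Cov}(G,\sigma_u).\tag{2.1}$$

Fix $b\ge2$, $b^{-1/2}<\theta\le\bar\theta<1$, $0<\phi\le1/2$, $0<\gamma<1$ and $K\ge1$. We use the following conditions.

(C1) Each state of each latent variable has probability at least $\phi$.

(C2) Adjacent latent variables have correlation in $[\theta,\bar\theta]$.

(C3) $X_v$ has $d_v\le d$ states, and its two conditional distributions given $\sigma_v$ are at total variation distance at least $\gamma$.

(C4) Each state of $X_v$ has probability at most $K/d_v$.

Let $\mathcal M_2$ be the class of models satisfying (C1)–(C3). Let $\mathcal M_1$ be the subclass of nearly uniform models, which also satisfy (C4). All probability matrices are unknown and may differ between edges.

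For $q=1,2$, let $N_q(n,d)$ be the least number of independent samples from which some randomized estimator returns $T$ with probability at least $3/4$ throughout $\mathcal M_q$. Write

$$\lambda=b\theta^2>1,\qquad \beta=\log_b(b\theta^4)\in(-1,1),$$

so that $\lambda^2=b^{1+\beta}$. Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences.

## 3. LEARNING THE TREE STRUCTURE FROM FEW SAMPLES

### 3.1 The minimax sample size

Define

$$\Psi_q=\begin{cases}d,&\beta\le0,\\ d\,n^{-\beta/q}+d^{\alpha_q},&\beta>0,\end{cases}\qquad \alpha_1=\frac{1+\beta}{1+2\beta},\quad \alpha_2=\frac{2+2\beta}{2+3\beta}.$$

**Theorem 3.1.** *For $q=1,2$ and all $H,d\ge2$,*

$$c\,\Psi_q\le N_q(n,d)\le C\,\Psi_q\log^7(nd),$$

*except that for $\beta=0$ the lower bound is $cd/\log n$.*

The theorem follows from Theorems 3.2, 4.1 and 4.2.

As an example, take $b=2$. The Kesten–Stigum threshold is $\theta\approx0.707$, and the new one is $\theta\approx0.841$. At $\theta=0.8$, order $d$ samples are necessary at every depth. At $\theta=0.95$, the requirement falls as the tree grows, down to about $d^{0.83}$ in general and $d^{0.71}$ for nearly uniform leaves.

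### 3.2 Structural learning algorithm

The conditional probability matrices cannot be estimated accurately from so few samples. We seek only a function of each leaf that is weakly correlated with its parent. As in co-training [3], some variables supply labels for others.

A *probe* is a batch of $M$ pairs of samples $(X^{(i)},\tilde X^{(i)})$. A *labeling* $s\in\{\pm1\}^M$ defines a *feature* $f_{v,s}$ of each leaf. If $i$ is the first index with $X_v^{(i)}=j$, then $f_{v,s}(j)=s_i$. If there is no such index, then $f_{v,s}(j)=0$.

A *teacher* is a $\{0,1\}$-valued variable $Z$. It labels a probe by independent random signs $s_i$ with conditional means $(Z^{(i)}-\tilde Z^{(i)})/2$.

Given $R$ labeled probes, a *rule on $S\subset V$* is an indicator $1\{\sum_f w_ff>x\}$. The sum runs over the $R|S|$ features of the leaves in $S$, and $x,w_f$ are integers with $|w_f|\le Cnd$.

Given a failure probability $\eta\in(0,1)$ and a height $h$, put

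$$\ell=\log(nd/\eta),\qquad R=\lceil C\ell\rceil,\qquad r_k=c\lambda^{(k-h)/2}/\ell,\qquad a=cr_0.$$

Covariances are estimated as in Lemma A.1. Each level uses fresh batches for its probes, frequencies and covariances. These batches are shared by all sets $S$.

**Algorithm 1** Structural Learning by Descent and Ascent

1. For $k=h,h-1,\dots,0$, draw $R$ probes. For every $S\subset V$ with $|S|=b^k$:

   1⁰. If $k=h$, let $\mathcal I_S$ contain the rules on $S$ under all possible labelings. Let $\mathcal O_S$ be the union of $\mathcal I_{S'}$ over sets $S'$ of size $b^h$ disjoint from $S$.

   2⁰. If $k<h$, let $\mathcal O_S=\{Z_{S'}:S'\supset S,\ |S'|=b^{k+1}\}$. Let each member of $\mathcal O_S$ label the probes, and collect the resulting rules on $S$ in $\mathcal I_S$.

   3⁰. For $I\in\mathcal I_S$ with empirical frequency $\hat p_I$, put $g_I=I/(2\hat p_I+r_k^2)^{1/2}$.

   4⁰. Let $(Z_S,g_S)$ maximize $|\widehat{\operatorname{Cov}}(Z,g_I)|$ over $Z\in\mathcal O_S$ and $I\in\mathcal I_S$.

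2. Put $g_v=g_{\{v\}}$. For $k=0,\dots,H-2$, estimate $c_{uv}=\operatorname{Cov}(g_u,g_v)$ for distinct nodes of height $k$.

   1⁰. Let $\hat a_u^2$ be the maximum of $|\hat c_{uv}\hat c_{uw}/\hat c_{vw}|$ over triples whose three estimates are at least $a^2\theta^2/2$ in absolute value.

   2⁰. Declare $u,v$ siblings if $|\hat c_{uv}|\ge\frac12(1+\bar\theta^2)\hat a_u\hat a_v$.

   3⁰. Give each sibling group a parent $p$, and put $g_p=(b\sqrt\lambda)^{-1/2}\sum_u\pm(a/\hat a_u)g_u$. One sibling $v$ gets the sign $+$, and every other sibling $u$ gets the sign of $\hat c_{uv}$.

3. Join the remaining nodes to a root and return the tree.

A single leaf carries too little information to choose among all labelings, but a subtree of height $h$ carries enough. Step 1 keeps one teacher per set. The list of candidates then shrinks as fast as the evidence does when we pass to smaller subtrees. This step does not need to know which sets are subtrees.

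**Theorem 3.2.** *Let $0\le h\le H-1$ and $\max\{\sqrt d,\ db^{-\beta h/q}\}\le M\le d$. On $\mathcal M_q$, Algorithm 1 returns $T$ with probability at least $1-\eta$ from*

$$C\ell^7\big(M+b^h+b^{(1+\beta)h}\big)$$

*samples.*

The proof is in Appendix A.1. For $\beta\le0$, take $h=0$ and $M=d$. For $\beta>0$, define the real number $h_*$ by

$$b^{(1+\beta)h_*}=d\,b^{-\beta h_*/q}=d^{\alpha_q}.\tag{3.1}$$

Taking $h=\min\{H-1,\lfloor h_*\rfloor\}$ and $M=\lceil db^{-\beta h/q}\rceil$ gives the upper bound of Theorem 3.1.

### 3.3 A spectral algorithm

Step 1 is an exhaustive search. For moderate $n$, it can be replaced by computing the leading eigenvector of an $M\times M$ matrix indexed by samples.

**Theorem 3.3.** *Let $\beta>0$. There are $c_1,C_1>0$ such that, for large $d$ and $\log^{C_1}d\le n\le d^{c_1}$, a polynomial-time algorithm returns $T$ on $\mathcal M_q$ with probability at least $3/4$ from $Cdn^{-\beta/q}\log^4d$ samples.*

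The algorithm and its proof are in Appendix A.2.

## 4. LOWER BOUNDS ON THE SAMPLE SIZE

### 4.1 Arbitrary trees

Here $T$ is any tree whose latent nodes have degree at least three. The latent variables are uniform signs with arbitrary edge correlations in $(0,1)$. Define a matrix on the leaves by $B_{uv}=\rho_{uv}^2$ for $u\ne v$ and $B_{vv}=0$.

**Theorem 4.1.** *Let $T'$ be obtained from $T$ by exchanging two leaves that are not siblings. There is an absolute constant $c$ with the following property. If $N\le cd/\|B\|$, every estimator based on $N$ samples errs with probability at least $3/8$ on some model on $T$ or $T'$. This model has the given latent distribution and uniform leaves satisfying (C3).*

For a quartet, $\|B\|\le3$. For the complete tree with all edge correlations $\theta$ (suppressing the root if $b=2$),

$$\|B\|=(b-1)\sum_{k=0}^{H-1}(b\theta^4)^k.\tag{4.1}$$

This gives the lower bound of Theorem 3.1 for $\beta\le0$.

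The fourth power has a simple explanation. When the meanings of the states are unknown, information comes from coincidences between samples. A coincidence involves two independent copies of the latent tree, so $\theta^2$ takes the place of $\theta$ in the Kesten–Stigum condition.

### 4.2 Complete trees above the threshold

For $\beta>0$, the bound $d/\|B\|$ tends to zero as $n$ grows. A second obstruction then takes over: the upper levels may be known while two cousin leaves still cannot be placed.

**Theorem 4.2.** *If $\beta>0$, then $N_q(n,d)\ge c\,(dn^{-\beta/q}+d^{\alpha_q})$ for $q=1,2$.*

Both theorems are proved in Appendix B.

## 5. CONCLUSION

Additional leaves give a polynomial saving in the number of samples exactly when the bound $-\log\theta$ on edge lengths is below $\frac14\log b$. Our bounds on the saving match up to logarithmic factors. The upper bounds are proved for complete trees with two-state latent variables, and their computational efficiency only in the range of Theorem 3.3. Unbalanced trees, more latent states and efficient algorithms for larger $n$ remain open.

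## APPENDIX A. PROOFS IN SECTION 3

### A.1 Proof of Theorem 3.2

We need four lemmas. Moments of data-dependent functions are always taken over a new sample.

**Lemma A.1.** *Let $\mathcal O$ and $\mathcal I$ be finite families of functions of the leaves outside and inside $V_u$, respectively, with variances at most one. Let $A_O,A_I$ be their largest absolute covariances with $\sigma_u$.*

*With probability $1-\eta$, all covariances between the families can be estimated within $\varepsilon\le1$ from $C\varepsilon^{-2}\log(2|\mathcal O||\mathcal I|/\eta)$ samples. On that event, the pair $(Z,g)$ with the largest absolute estimate satisfies*

$$\frac{|\operatorname{Cov}(Z,\sigma_u)|}{A_O},\ \frac{|\operatorname{Cov}(g,\sigma_u)|}{A_I}\ \ge\ 1-\frac{2\varepsilon}{A_OA_I}.$$

*Proof.* For centered $Z,g$, conditional independence and (C1) give $EZ^2g^2\le1/\phi$. Thus $(Z-\tilde Z)(g-\tilde g)/2$ is an unbiased estimate of the covariance with variance at most $C$. Average it over blocks of size $C\varepsilon^{-2}$ and take the median of the averages. Chebyshev's and Hoeffding's inequalities give the first claim.

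By (2.1), the two absolute covariances of the chosen pair have product at least $A_OA_I-2\varepsilon$. They are at most $A_O$ and $A_I$, which gives the second claim. □

**Lemma A.2.** *Let $\sqrt d\le M\le d$. Let a teacher $Z$ be conditionally independent of $X_v$ given $\sigma_v$, and put $t=\operatorname{Cov}(Z,\sigma_v)$. Let $f$ be the feature of $v$ from one probe labeled by $Z$, and put $a_v=\operatorname{Cov}(f,\sigma_v)$. On $\mathcal M_q$, with probability at least $c$,*

$$|a_v|\ge c|t|M/d,\qquad a_v^2\ge ct^2(M/d)^q\,Ef^2.$$

*Proof.* Put $p_j=P(X_v=j)$, $\mu_j=E(\sigma_v\mid X_v=j)$ and $\nu=\min\{1,M/d_v\}\ge M/d$. By (C1) and (C3),

$$\mu_j^2\le1/\phi,\qquad \sum_jp_j\mu_j^2\ge\Big(\sum_jp_j|\mu_j|\Big)^2\ge\phi\gamma^2.$$

Let $\mathcal A=\{X_v^{(i)}:i\le M\}$ and $Q=\sum_{j\in\mathcal A}p_j\mu_j^2$. States with $p_j<\phi^2\gamma^2/(2d_v)$ contribute at most $\phi\gamma^2/2$ to the full sum. Every other state lies in $\mathcal A$ with probability at least $c\nu$. Also, the events $j\in\mathcal A$ are negatively correlated, and $p_j(1-p_j)^M\le1/M$. Hence

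$$EQ\ge c\nu,\qquad \operatorname{Var}Q\le C\,EQ/M.\tag{A.1}$$

Since $M\nu\ge1$, the Paley–Zygmund inequality gives $Q\ge c\nu$ with probability at least $c$.

We always have $Ef^2=\sum_{j\in\mathcal A}p_j\le1$. Under (C4), this sum has expectation at most $K\nu$. By Markov's inequality with a large constant, the event $Q\ge c\nu$, $Ef^2\le C\nu^{2-q}$ has probability at least $c$ in either class.

Now condition on $(X_v^{(i)})_{i\le M}$. The values $f(j)$, $j\in\mathcal A$, are independent signs with means $t\mu_j/2\in[-\frac12,\frac12]$. So $a_v=\sum_{j\in\mathcal A}p_j\mu_jf(j)$ has mean $tQ/2$. Each sign has variance at least $3/4$, so the fourth moment of $a_v$ is at most $C$ times the square of its second moment. Paley–Zygmund gives $|a_v|\ge|t|Q/4$ with conditional probability at least $c$. Both claims follow. □

The next lemma is a rounding argument of Cheeger type.

**Lemma A.3.** *Suppose $G$ takes finitely many values and $|\operatorname{Corr}(G,\sigma_u)|\ge r>0$. Put $r'=cr/\log(2/r)$. Some indicator $I$ of the form $1\{G>x\}$ or $1\{G\le x\}$ satisfies*

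$$|\operatorname{Cov}(I,\sigma_u)|\ge r'\sqrt{EI},\qquad EI\ge\phi r'^2.$$

*Proof.* Standardize $G$. Let $I_x$ be the less likely of the two indicators, so that $EI_x\le\min\{1,x^{-2}\}$. We have

$$r\le\int|\operatorname{Cov}(I_x,\sigma_u)|\,dx,\qquad |\operatorname{Cov}(I_x,\sigma_u)|\le\phi^{-1/2}EI_x.$$

The range $|x|>4/(r\sqrt\phi)$ contributes at most $r/2$ to the integral. Over the remaining range, $\int\sqrt{EI_x}\,dx\le C\log(2/r)$. So the first claim holds for some $x$ with $EI_x>0$. The second displayed inequality then gives the second claim. □

The ascent adapts the recursive estimator of [10].

**Lemma A.4.** *Let $0<a\le c$. Suppose $\operatorname{Var}g_v\le1$ and $|\operatorname{Cov}(g_v,\sigma_v)|\ge a$ for all leaves $v$. Then Steps 2 and 3 return $T$ with probability $1-\eta$ from $CHa^{-4}\log(n/\eta)$ samples.*

*Proof.* We maintain that $g_u$ depends only on $V_u$, that its variance is at most one, and that $a_u=\operatorname{Cov}(g_u,\sigma_{u^+})$ satisfies $|a_u|\ge a$.

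At height $k$ we have $c_{uv}=a_ua_v\rho_{u^+v^+}$. By Lemma A.1, estimate these numbers within $\delta a^2\theta^2/4$, for a small constant $\delta$. In every triple admitted in 1⁰ of Step 2, each estimate has relative error at most $\delta$. Moreover,

$$|c_{uv}c_{uw}/c_{vw}|=a_u^2\rho_{u^+m}^2\le a_u^2,$$

where $m$ is the median of $u^+,v^+,w^+$. Equality holds if $v$ is a sibling of $u$ and $w$ is a first cousin. That triple is admitted, since its covariances are at least $a^2\theta^2$ in absolute value. Hence $\hat a_u=|a_u|(1+O(\delta))$.

It follows that $|\hat c_{uv}|/(\hat a_u\hat a_v)=\rho_{u^+v^+}+O(\delta)$. This correlation is $1$ for siblings and at most $\bar\theta^2$ otherwise. So the groups and their relative signs are correct. For a new parent $p$,

$$\operatorname{Var}g_p\le(1+O(\delta))\frac{1+ba^2}{\sqrt\lambda}\le1,\qquad |a_p|\ge(1-O(\delta))\lambda^{1/4}a\ge a,$$

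when $a$ and $\delta$ are small. This completes the induction. □

*Proof of the theorem.* Only the sets $S=V_u$ need to be analyzed. By construction, every member of $\mathcal O_S$ depends only on leaves outside $S$. We show by downward induction that each node $u$ of height $k\le h$ satisfies

$$|\operatorname{Cov}(Z_{V_u},\sigma_u)|\ge c_0\theta^{h-k}\Big(1-\frac1{2H}\Big)^{h-k+1}\ge\frac{c_0}2\theta^{h-k}.\tag{A.2}$$

*A good inside rule exists.* For $k=h$, consider the teacher $Z=1\{\sigma_u>0\}$. It is unobserved, but its labelings are among those enumerated. For $k<h$, consider $Z=Z_{V_{u^+}}$. In either case $|\operatorname{Cov}(Z,\sigma_v)|\ge c\theta^h$ for all $v\in V_u$, with $c$ independent of $k$.

Apply Lemma A.2 to the $R$ probes and use $(M/d)^q\ge(b\theta^4)^{-h}$. Except with probability $e^{-cR}$, the leaf $v$ has a feature $f_v$ whose covariance $a_v$ with $\sigma_v$ satisfies

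$$a_v^2\ge c\lambda^{-h}Ef_v^2,\qquad |a_v|\ge c\theta^h/d.$$

We form a weighted sum as in [6]. Choose integers $w_v$ with $1\le w_va_v\rho_{uv}\le2$. They satisfy $|w_v|\le Cd\theta^{-2h}\le Cnd$. For $G=\sum_{v\in V_u}w_vf_v$, we have $\operatorname{Cov}(G,\sigma_u)\ge b^k$.

At most $b^{2k-i}$ ordered pairs of distinct leaves have their last common ancestor $i$ levels below $u$. Each such pair contributes at most $4\theta^{-2i}$ to the variance. Therefore

$$\operatorname{Var}G\le Cb^k\lambda^h\theta^{-2k}+4b^{2k}\sum_{i\ge0}\lambda^{-i}\le Cb^{2k}\lambda^{h-k}.$$

So $\operatorname{Corr}(G,\sigma_u)\ge c\lambda^{(k-h)/2}$. The family of rules is closed under complements, so Lemma A.3 gives $I^*\in\mathcal I_{V_u}$ with

$$|\operatorname{Cov}(I^*,\sigma_u)|\ge r_k\sqrt{EI^*},\qquad EI^*\ge\phi r_k^2.\tag{A.3}$$

For $k=h$, Lemma A.3 gives (A.3) with a constant in place of $r_h$.

*A good outside teacher exists.* For $k=h$, the rule $I^*$ of a sibling of $u$ belongs to $\mathcal O_{V_u}$. Its absolute covariance with $\sigma_u$ is at least a constant, which we take as $c_0$. For $k<h$, the teacher $Z_{V_{u^+}}$ belongs to $\mathcal O_{V_u}$. Its absolute covariance with $\sigma_u$ is at least $\theta$ times that with $\sigma_{u^+}$.

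*Selection.* Let $L_k$ bound $\log(nH|\mathcal O_{V_u}||\mathcal I_{V_u}|/\eta)$. Counting sets, labelings, weights and thresholds, we may take

$$L_h=C\ell^2(M+b^h),\qquad L_k=C\ell^2b^k\quad(k<h).$$

With $Cr_k^{-2}L_k$ samples, Chernoff's bound gives

$$EI\le2\hat p_I+r_k^2\le4EI+3r_k^2$$

for all the rules concerned. Then every $g_I$ has variance at most one, and (A.3) gives $|\operatorname{Cov}(g_{I^*},\sigma_u)|\ge cr_k$.

Apply Lemma A.1 with $\varepsilon=c\theta^{h-k}r_k/H$, where $c$ is small enough that $\varepsilon\le A_OA_I/(4H)$. This proves (A.2), and also $|\operatorname{Cov}(g_{V_u},\sigma_u)|\ge cr_k$. At $k=0$ we obtain the hypothesis of Lemma A.4.

*Sample count.* Selection at level $k$ uses $C\ell^4b^{h-k}L_k$ samples, for a total of at most $C\ell^7(M+b^h)$. The probes use $C\ell^2M$ samples, and the ascent uses $C\ell^6\lambda^{2h}$. With suitable constants, the failure probabilities sum to at most $\eta$. □

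### A.2 Proof of Theorem 3.3

Put $\ell=\log d$ and $M=\lceil\ell dn^{-\beta/q}\rceil$. The range of $n$ ensures $\sqrt{2d}\le d/n\le M\le d$. All events below hold with probability $1-o(1)$.

*Splitting states.* Following [5], split each state at random into equally likely copies. For $q=1$, use $\lceil d/d_v\rceil$ copies. For $q=2$, use one more copy than the state's count in $M$ preliminary samples.

Now (C3) holds with $2d$ states, and each state has probability at most $\pi$. Here $\pi=K/d$ for $q=1$, and $\pi=C\ell/M$ for $q=2$ by Chernoff's bound. In both cases,

$$1/d\le\pi\le Cn/d,\qquad n\pi\le1\le nM\pi,\qquad n^\beta M/(d^2\pi)\ge c\ell.$$

*The matrix.* Draw one probe and extend the definition of $f_{v,s}$ to $s\in\mathbb R^M$. Then $\operatorname{Var}f_{v,s}\le\pi\|s\|^2$. Define a random vector $\psi$ by $\langle s,\psi\rangle=\sum_vf_{v,s}(X_v)$, and let $\Sigma$ be its covariance matrix.

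To bound $\|\Sigma\|$ from below, take $s_i=\sigma_o^{(i)}$, where $o$ is the root. Then $\|s\|^2\le M/\phi$. Condition as in Lemma A.2 and use (A.1). Over the probe, $a_v=\operatorname{Cov}(f_{v,s},\sigma_v)$ has mean $\rho_{ov}EQ$ and variance at most $C(\pi+1/M)EQ$.

Since $\rho_{ov}^2\ge1/n$ and $EQ\ge cM/d\ge c/n$, this variance is at most $Cn^3/d$ times the squared mean. For small $c_1$, Chebyshev's inequality gives $a_v\ge c\rho_{ov}M/d$ for all $v$. Thus $\operatorname{Cov}(\langle s,\psi\rangle,\sigma_o)\ge cn\theta^{2H}M/d$, and

$$\|\Sigma\|\ge cn^{1+\beta}M/d^2\ge4n\pi.$$

*Estimating the matrix.* Given the latent variables, the leaves are independent and their states have probability at most $\pi/\phi$. Chernoff's bound gives $\|\psi\|_\infty\le C\ell$ and $\|\psi\|_1\le C\ell nM\pi$, except with probability $d^{-10}$. Also, $\|\psi\|\le n$ always.

Let $U=(\psi-\tilde\psi)/\sqrt2$, replaced by zero if its squared norm exceeds $\Gamma=C\ell^2nM\pi$. Then $\|EUU^T-\Sigma\|\le Cn^2d^{-10}$. By the matrix Bernstein inequality [13], the average of $C\Gamma\log(M/\eta)/\|EUU^T\|$ copies of $UU^T$ has relative spectral error at most $1/5$ with probability $1-\eta$. So $C\ell^3M$ samples give $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\|\Sigma\|/4$.

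*Teachers.* A leading unit eigenvector $\hat s$ of $\hat\Sigma$ has $\hat s^T\Sigma\hat s\ge2n\pi$. The individual variances of the $f_{v,\hat s}$ sum to at most $n\pi$. Hence two distinct leaves have features with covariance at least $\pi/n$, and so with correlation at least $1/n$. By (2.1), each of these features has absolute correlation at least $1/n$ with its parent.

For a leaf $v$, let $\mathcal O_v$ consist of the at most $n(M+2)$ indicators $1\{f_{w,\hat s}>x\}$ with $w\ne v$. By Lemma A.3, one of them has absolute covariance at least $n^{-C}$ with $\sigma_v$. Let each member of $\mathcal O_v$ label the same $C\ell$ fresh probes. By Lemma A.2, one of the resulting features of $v$ also has absolute covariance at least $n^{-C}$ with $\sigma_v$.

Select $g_v$ among these features by Lemma A.1, and apply Lemma A.4. These last steps use $n^C\ell$ samples, which is at most $M$ for small $c_1$. Every list has polynomial size, so the running time is polynomial. □

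## APPENDIX B. PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

We use the information-percolation method [1, 12], in the channel comparison form of Polyanskiy and Wu.

**Lemma B.1.** *Let $\Theta$ be a uniform bit. On a finite multigraph, observe $O_e=\tau_u\tau_w\xi_e\zeta_e$ on each edge $e=uw$. The $\tau_u$ are uniform signs, and the $\xi_e$ are signs with means $\theta_e\in[0,1]$. They are independent of each other and of $(\Theta,\zeta)$, where $\zeta$ is a vector of signs.*

*Open the edges independently with probabilities $\theta_e^2$, and let $F$ be the set of edges on open cycles. The total variation distance $\Delta$ between the two laws of $O$ given $\Theta$ satisfies*

$$\Delta^2\le2P\big(\text{the law of }(\zeta_e)_{e\in F}\text{ depends on }\Theta\big).$$

*Proof.* Multiplying a sign by independent noise of mean $\theta_e$ leaves at most a fraction $\theta_e^2$ of its mutual information with any variable [12, equation (1)]. Revealing it with probability $\theta_e^2$ leaves exactly that fraction. Apply this to one edge at a time, conditionally on the other observations. Then $I(\Theta;O)$ is at most the information in the open set together with the values $\tau_u\tau_w\zeta_e$ on it.

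Flipping $\tau$ on one side of an open bridge changes only the value on that bridge. So the law of these values depends only on the law of $(\zeta_e)_{e\in F}$. The information is therefore at most $\log2$ times the stated probability. Pinsker's inequality gives $\Delta^2\le2I(\Theta;O)$. □

By Jensen's inequality, the bound also holds if the graph and the $\theta_e$ are random, observed, and independent of $(\Theta,\zeta)$.

*The prior.* We pair states as in [11]. Let $D=\lfloor d/2\rfloor$ and $X_v=(J_v,Y_v)$. The *cell* $J_v$ is uniform on $\{1,\dots,D\}$, and $Y_v=z_{v,J_v}\sigma_v$. The parameters $z_{vj}$ are independent uniform signs, drawn once for all samples. Each resulting leaf is uniform and satisfies (C3).

*The graph.* Condition on all the $J_v^{(i)}$. Take $N$ copies of the latent part of $T$, with $\theta_e$ equal to the edge correlations. Add a vertex for each cell $(v,j)$. A *leaf edge* $(v,i)$, with $\theta_e=1$, joins the latent neighbor of $v$ in copy $i$ to the cell $(v,J_v^{(i)})$.

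Fix a latent root and take $\zeta=1$. Multiply the observations along the path from the root of copy $i$ through the leaf edge $(v,i)$. These products have the joint law of the $Y_v^{(i)}$, with the signs $\tau$ on the cells serving as $z$. The data can thus be generated from $O$.

*Counting cycles.* A *junction* $(v,i,i')$ is realized if the leaf edges $(v,i)$ and $(v,i')$ are open and meet at a cell. Put $\kappa=N/D$. For any $k$ junctions using $2k$ distinct leaf edges,

$$P(\text{all are realized, at distinct cells})\le(\kappa/N)^k.\tag{B.1}$$

A simple cycle visits cells of some leaves $v_1,\dots,v_k$. Between consecutive cells it follows a path in one copy of the tree. Consecutive leaves differ, so $k\ge2$. The paths are edge-disjoint, so they are all open with probability $B_{v_1v_2}\cdots B_{v_kv_1}$, independently of the junctions. There are at most $N^k$ choices of copies. Hence the probability of an open cycle through a cell of a given leaf $x$ is at most

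$$\sum_{k\ge2}\kappa^k(B^k)_{xx}\le\sum_{k\ge2}(\kappa\|B\|)^k.\tag{B.2}$$

Let $x,y$ be the exchanged leaves. Compare $\zeta=1$ with the hypothesis that $\zeta$ is uniform on the leaf edges of $x$ and $y$. The latter replaces $X_x,X_y$ by independent noise, which gives the same law of the data for $T$ and $T'$.

For small $c$, Lemma B.1 and (B.2) put the laws for both trees within $1/8$ of this common law. They are thus within $1/4$ of each other, and the Bayes error is at least $3/8$. □

### B.2 Proof of Theorem 4.2

We may assume that $d$ is large, since $N_q\ge1$ and $\Psi_q\le2d$. With $h_*$ from (3.1) and a small constant $c_2$, put

$$h=\min\{H,\lfloor h_*\rfloor\},\qquad N=\lfloor c_2db^{-\beta h/q}\rfloor,\qquad \nu=N/D\le1.$$

Then $N\ge cc_2\Psi_q$, $N\ge\sqrt d$, $b^h\le d$ and $h_*\ge3$. It suffices to show that $N$ samples are not enough. The constants $c,C$ below do not depend on $c_2$.

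Take uniform latent signs with all edge correlations equal to $\theta$. Fix a node $o$ of height $h$ and a node $u$ of height $2$ in its subtree. The hypothesis $\Theta$ decides whether two cousin leaves below $u$ are exchanged. Leaves outside $V_o$ simply report their parents.

*The prior on $V_o$.* For $q=1$, use the prior of B.1, so that (B.1) holds with $\kappa=\nu$.

For $q=2$, we hide informative states among frequent uninformative ones, a device from distribution testing (see [5]). Put $\delta=(1-\gamma)/2$. Each cell is independently *dummy* with probability $\delta\nu$, and *real* otherwise. Dummy cells have weight $\omega_j=1/\nu$ and real cells have weight $\omega_j=1$. Draw $J_v$ proportionally to the weights. In a real cell $Y_v=z_{v,J_v}\sigma_v$, and in a dummy cell $Y_v$ is a fresh uniform sign.

Except with probability $e^{-cN}$, a leaf has at most $2\delta N$ dummy cells. Its real cells then have total probability at least $1-2\delta=\gamma$, so (C3) holds. The prior therefore gives $\mathcal M_2$ mass $1-o(1)$.

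We next bound the junction probabilities for this prior, using an auxiliary time as in [8]. Generate $J_v^{(1)},\dots,J_v^{(N)}$ as the first $N$ arrivals of independent Poisson processes with rates $\omega_j$. Let $t_v$ be the time of the last of these arrivals. The total rate is at least $D$, so the event $\mathcal E$ that $t_v\le2\nu$ for all $v\in V_o$ has probability $1-o(1)$.

If cell $j$ has count $m_j$, the likelihood of the weights is proportional to $\prod_j\omega_j^{m_j}e^{-t_v\omega_j}$. Given the $J_v^{(i)}$ and $t_v$, the types of the cells are therefore independent. On $\mathcal E$, a cell of count $m$ is real with probability at most

$$\delta^{-1}\nu^{m-1}e^{t_v/\nu}\le C\nu^{m-1}.$$

Reveal the $J_v^{(i)}$, the $t_v$, and the types of all cells whose count is not two. On the edges of those cells, set $\theta_e=1$ if the cell is real and $\theta_e=0$ if it is dummy. For a cell of count two, set one $\theta_e$ to $1$ and the other to the posterior probability that the cell is real. Since $z_{vj}$ is uniform, this reproduces the conditional law of its two signs. Everything revealed is independent of $\Theta$ and the latent variables.

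Given the $J_v^{(i)}$ and $t_v$, on $\mathcal E$, distinct cells have two or more open edges independently, each with probability at most $C\nu^2$. Given the weights, disjoint pairs of leaf edges meet independently, each with probability at most $(1/\nu)/D=1/N$. So (B.1), intersected with $\mathcal E$, holds with $\kappa=C\nu^2$. For both priors,

$$\kappa\le Cc_2b^{-\beta h}.\tag{B.3}$$

*The graph.* Use the graph of B.1 for the subtree below $o$, with these $\theta_e$ and two changes.

First, delete the children of $u$ and attach the leaf edges of $V_u$ directly to the copies of $u$. On these edges put $\zeta_{(v,i)}=\sigma_u^{(i)}\sigma_v^{(i)}$, and elsewhere put $\zeta=1$. Now $\Theta$ affects only the law of $\zeta$.

Second, if $h<H$, merge all copies of $o$ into one vertex. Path products then generate the data on $V_o$ with $\sigma_o=1$, where $z_{vj}=\tau_o\tau_{(v,j)}$. To obtain a full sample, draw a uniform $\sigma_o$, multiply the signs $Y_v$ by it, and generate the remaining leaves.

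In either case, the data are generated from $O$ by a rule that does not involve $\Theta$.

Suppose no copy of $u$ has two leaf edges in $F$. Then the nonconstant coordinates of $(\zeta_e)_{e\in F}$ come from different samples. They are independent signs of mean $\theta$ under both hypotheses. By Lemma B.1, it remains to bound the probability that some copy of $u$ has two leaf edges on open cycles.

*Two cases.* This event implies at least one of the following.

1. An open cycle passes through a cell of a leaf in $V_u$ and avoids the merged vertex, if there is one.
2. We have $h<H$, and two internally disjoint open paths join one copy of $u$ to $o$, each starting with a leaf edge.

Indeed, if the first fails, follow each of the two edges along its cycle until reaching $o$. If the two paths met earlier, their first meeting would give a cycle of the first kind.

Let $B_{vw}$ now be the probability that the latent path between distinct leaves $v,w$ is open in one modified copy. As in (4.1), the row sums of $B$ are at most $\Lambda=Cb^{\beta h}$. By (B.3), $\kappa\Lambda\le Cc_2\le1/2$. Then (B.2) bounds the probability of the first case by $Cc_2^2+o(1)$.

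In the second case, each path crosses $k\ge1$ junctions and ends by climbing at least $h-2$ latent edges to $o$. For a fixed starting copy, sum the bound from (B.1) times the probabilities of the latent edges over all such paths. The sum is at most

$$b^2\sum_{k\ge1}\kappa^k\Lambda^{k-1}\theta^{2h-4}\le C\kappa\theta^{2h}.$$

The two paths use distinct edges and cells, so their bounds multiply. Since $h=\lfloor h_*\rfloor$ here, (3.1) gives $N\le Cc_2b^{(1+\beta)h}$. Apart from the $o(1)$ contribution of $\mathcal E^c$, the second case has probability at most

$$CN\kappa^2\theta^{4h}\le Cc_2^3\,b^{(1+\beta)h}\,b^{-2\beta h}\,b^{(\beta-1)h}=Cc_2^3.$$

For small $c_2$ and large $d$, Lemma B.1 gives $\Delta\le1/4$, so the Bayes error is at least $3/8$. The prior gives $\mathcal M_q$ mass $1-o(1)$. Hence every estimator errs with probability greater than $1/4$ on some model of $\mathcal M_q$. □
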